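\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Logarithmic Voronoi Cells for the Bivariate Correlation Model:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alexandr and Ho\c{s}ten determined the logarithmic Voronoi cells of the bivariate correlation model and found that they are semi-algebraic. We derive their theorem from one identity and the inequality $\log y\le y-1$. The argument treats all points of the model at once, and it does not solve the likelihood equation or count its roots. We then apply it in every dimension to models with one unknown row and column. Their cells are cut out of the log-normal spectrahedra by one linear matrix inequality.
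\end{abstract}

\section{Introduction}

This paper revisits the logarithmic Voronoi cells of the bivariate correlation model. The cell at a point $\Sigma$ of a model collects the data for which $\Sigma$ maximizes the likelihood. Such cells were introduced by Alexandr and Heaton \cite{AHe} for discrete models, and by Alexandr and Ho\c{s}ten \cite{AH} for Gaussian models. A Gaussian cell lies in the log-normal spectrahedron, where $\Sigma$ is only required to be a critical point. The two sets agree for the concentration and graphical models in \cite{AH}, and we do not return to those. We reprove the most demanding result of that paper, \cite[Theorem 24]{AH}: in the bivariate correlation model, each cell is the intersection of its log-normal spectrahedron with an explicit half-space (Theorem \ref{thm:main}).

Estimation in this model goes back at least to Madansky \cite{Mad}; see also \cite{FR}. The likelihood equation is a cubic, and Am\'endola and Zwiernik \cite[Theorem 3.1]{AZ} determined when all three of its roots lie on the model. The proof in \cite{AH} builds on their discriminant analysis. It finds the two competing roots in radicals, evaluates the likelihood there by computer algebra, and concludes with a Taylor expansion and the convexity of the cells. Zero correlation is a separate case.

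We instead compare the given critical point with an arbitrary point of the model. The difference of the log-likelihoods splits into a nonnegative logarithmic term and a multiple of a square (Lemma \ref{lem:identity}), and the sign of the multiplier decides membership in the cell. The proof uses no result of \cite{AH} or \cite{AZ}. Its pattern, completing a square and then testing it on a sphere, is borrowed from the optimality conditions for trust-region subproblems due to Gay \cite{Gay} and Sorensen \cite{Sor}; see also \cite{CGT}. Our contribution is the identity that puts the Gaussian likelihood in this form. It also yields an extension to higher dimensions (Theorem \ref{thm:bordered}), which we have not seen stated elsewhere.

The mechanism is already visible at one point of the model.

\begin{example}
Take the correlation $1/2$, and let $S$ be a sample covariance matrix with $S_{12}=b$. The point $1/2$ is critical exactly when $S_{11}+S_{22}=\frac34+\frac52b$. The function of the correlation $x$ to be minimized is then
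\[
F(x)=\log(1-x^2)+\frac{\frac34+\frac52b-2bx}{1-x^2}.
\]
The numerator equals $\frac34+2b(1-x^2)+2b(x-\frac12)^2$. With $u=\frac{3/4}{1-x^2}$, this gives
\[
F(x)-F(\tfrac12)=(u-1-\log u)+2b\,\frac{(x-\frac12)^2}{1-x^2}.
\]
If $b\ge0$, both terms are nonnegative, so $1/2$ is optimal. If $b<0$, then at $x=-1/2$ the first term is zero and the second is negative. Hence the cell is cut out by $b\ge 0$.
\end{example}

\section{Basics of logarithmic Voronoi cells}

We keep the notation of \cite{AH}. A \textit{Gaussian model} is a subset $\Theta$ of the cone $\PD_m$ of positive definite symmetric $m\times m$ matrices. For a sample of size $n$ with sample covariance $S\in\PD_m$, the log-likelihood is
\[
\ell_n(\Sigma,S)=-\frac n2\log\det\Sigma-\frac n2\tr(S\Sigma^{-1}).
\]
The \textit{logarithmic Voronoi cell} at $\Sigma\in\Theta$ is
\[
\log\Vor_\Theta(\Sigma)=\{S\in\PD_m:\ \ell_n(\Sigma,S)\ge\ell_n(\Sigma',S)\text{ for all }\Sigma'\in\Theta\}.
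\]
The \textit{log-normal spectrahedron} $\K_\Theta(\Sigma)$ consists of those $S\in\PD_m$ for which $\Sigma$ is a critical point of $\ell_n(\cdot,S)$ on $\Theta$. Each model below is open in an affine space. Maximizers are therefore critical points, and $\log\Vor_\Theta(\Sigma)\subseteq\K_\Theta(\Sigma)$.

For $u>0$, put $h(u)=u-1-\log u$. Then $h(1)=h'(1)=0$, and the inequality $\log y\le y-1$ at $y=u$ and at $y=1/u$ gives
\begin{equation}\label{eq:h}
0\le h(u)\le\frac{(u-1)^2}{u}.
\end{equation}

\section{Bivariate correlation model}

Throughout this section,
\[
\Theta=\left\{\Sigma_x=\begin{pmatrix}1&x\\x&1\end{pmatrix}:\ -1<x<1\right\}.
\]
For $S\in\PD_2$, write $2a=S_{11}+S_{22}$ and $b=S_{12}$. Maximizing the likelihood means minimizing
\[
F(x)=-\frac2n\,\ell_n(\Sigma_x,S)=\log(1-x^2)+\frac{2a-2bx}{1-x^2}.
\]
Fix $c\in(-1,1)$ and set
\[
t=\tr(S\Sigma_c^{-1})-1=\frac{2a-2bc}{1-c^2}-1,\qquad u=u(x)=\frac{1-c^2}{1-x^2}.
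\]

\begin{lemma}\label{lem:identity}
We have $S\in\K_\Theta(\Sigma_c)$ if and only if $b=tc$. In that case, for all $x\in(-1,1)$,
\begin{equation}\label{eq:identity}
F(x)-F(c)=h(u)+t\,\frac{(x-c)^2}{1-x^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(x)=(1-x^2)\bigl(F(x)-F(c)-h(u)\bigr)$. Since $F(c)=\log(1-c^2)+t+1$, the logarithms cancel and leave
\[
Q(x)=2a-2bx-t(1-x^2)-(1-c^2)=tx^2-2bx+\text{constant}.
\]
From $u(c)=1$ and $h(1)=h'(1)=0$ we get $Q(c)=0$ and $(1-c^2)F'(c)=Q'(c)=2(tc-b)$. So $c$ is critical exactly when $b=tc$, and then $Q(x)=t(x-c)^2$.
\end{proof}

\begin{theorem}[Alexandr--Ho\c{s}ten]\label{thm:main}
For every $c\in(-1,1)$,
\begin{equation}\label{eq:cell}
\log\Vor_\Theta(\Sigma_c)=\{S\in\K_\Theta(\Sigma_c):\ \tr(S\Sigma_c^{-1})\ge1\}.
\end{equation}
Explicitly,
\[
\log\Vor_\Theta(\Sigma_c)=
\begin{cases}
\{S\in\K_\Theta(\Sigma_c):\ b\ge0\}&\text{if }c>0,\\
\{S\in\K_\Theta(\Sigma_c):\ b\le0\}&\text{if }c<0,\\
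\{\diag(k,2a-k):\ a\ge1/2,\ 0<k<2a\}&\text{if }c=0.
\end{cases}
\]
Every cell of $\Theta$ is therefore semi-algebraic.
\end{theorem}

\begin{proof}
Let $S\in\K_\Theta(\Sigma_c)$. If $t\ge0$, both terms on the right of \eqref{eq:identity} are nonnegative, so $S$ is in the cell. Conversely, suppose that $S$ is in the cell. Since $u-1=(x^2-c^2)/(1-x^2)$, the identity \eqref{eq:identity} and the upper bound in \eqref{eq:h} give
\[
0\le F(x)-F(c)\le\frac{(x-c)^2}{1-x^2}\left(\frac{(x+c)^2}{1-c^2}+t\right).
\]
The last factor is thus nonnegative for all $x\ne c$ in $(-1,1)$. Letting $x\to-c$ gives $t\ge0$, which proves \eqref{eq:cell}.

For $c\ne0$, the equation $b=tc$ turns $t\ge0$ into $b/c\ge0$. For $c=0$, it says that $S$ is diagonal, and $t=2a-1$. This gives the explicit list. Finally, $t$ is an affine function of $S$, so the conditions $S\succ0$, $b=tc$ and $t\ge0$ are semi-algebraic.
\end{proof}

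\begin{remark}
The identity explains why no logarithm appears in the answer. For $t>0$, it shows that $c$ is the only minimizer of $F$. For $t=0$, the minimizers are the solutions of $u=1$, namely $\pm c$. Ties thus occur only between matrices of equal determinant, and the logarithms cancel when these are compared.
\end{remark}

\begin{remark}
That an optimal correlation cannot have the sign opposite to $b$ is a familiar consequence of comparing $x$ with $-x$, and we claim no novelty for it. It suggests a traditional route to Theorem \ref{thm:main} by selecting a root of the likelihood equation; compare \cite{DK} for a related model. On that route one shows that a minimizer exists by examining $F$ near $\pm1$, finds its sign by reflection, proves that the cubic has only one root of that sign in $(-1,1)$, and compares the roots separately when $b=0$. The identity \eqref{eq:identity} removes the existence argument, the root count and the separate case. It also does not depend on the model being one-dimensional, as we show next.
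\end{remark}

\section{Bordered covariance models}

This section is not needed for Theorem \ref{thm:main}. Fix $m\ge2$ and $R\in\PD_{m-1}$, and write $\|x\|^2=x^TRx$ for $x\in\RR^{m-1}$. The \textit{bordered covariance model} of $R$ is
\[
\Theta_R=\left\{\Sigma_x=\begin{pmatrix}1&x^TR\\Rx&R\end{pmatrix}:\ \|x\|<1\right\}.
\]
It consists of all positive definite matrices with diagonal blocks $1$ and $R$. The vector $x$ lists the regression coefficients of the first variable on the others. Fitting one row by regression while the rest is held fixed is also the basic step in \cite{CDR}. Block inversion gives
\[
\det\Sigma_x=(1-\|x\|^2)\det R,\qquad
\Sigma_x^{-1}=\begin{pmatrix}0&0\\0&R^{-1}\end{pmatrix}
+\frac1{1-\|x\|^2}\begin{pmatrix}1&-x^T\\-x&xx^T\end{pmatrix}.
\]
Partition $S=\begin{pmatrix}s&b^T\\b&B\end{pmatrix}$ in the same way. Up to a term independent of $x$, the function $-\frac2n\ell_n(\Sigma_x,S)$ equals
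\[
F(x)=\log(1-\|x\|^2)+\frac{q(x)}{1-\|x\|^2},\qquad q(x)=s-2b^Tx+x^TBx.
\]
Fix $c$ with $\|c\|<1$ and set
\[
\tau=\frac{q(c)}{1-\|c\|^2}-1,\qquad M=B+\tau R,\qquad u=\frac{1-\|c\|^2}{1-\|x\|^2}.
\]
The matrix $M$ is an affine function of $S$. For $m=2$ and $R=1$, it is the number $t$ above.

\begin{theorem}\label{thm:bordered}
We have $\K_{\Theta_R}(\Sigma_c)=\{S\in\PD_m:\ b=Mc\}$ and
\[
\log\Vor_{\Theta_R}(\Sigma_c)=\{S\in\K_{\Theta_R}(\Sigma_c):\ M\succeq0\}.
\]
\end{theorem}

\begin{proof}
Let $Q(x)=(1-\|x\|^2)\bigl(F(x)-F(c)-h(u)\bigr)$. As in Lemma \ref{lem:identity},
\[
Q(x)=q(x)-\tau(1-\|x\|^2)-(1-\|c\|^2)=x^TMx-2b^Tx+\text{constant},
\]
with $Q(c)=0$ and $(1-\|c\|^2)\nabla F(c)=\nabla Q(c)=2(Mc-b)$. So $c$ is critical exactly when $b=Mc$, and then
\[
F(x)-F(c)=h(u)+\frac{(x-c)^TM(x-c)}{1-\|x\|^2}.
\]
If $M\succeq0$, this is nonnegative and $S$ is in the cell. Conversely, if $S$ is in the cell, then \eqref{eq:h} gives
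\[
\frac{(\|x\|^2-\|c\|^2)^2}{1-\|c\|^2}+(x-c)^TM(x-c)\ge0\qquad\text{whenever }\|x\|<1.
\]
Take any $v$ with $\|v\|=1$, and put $x=c+\lambda v$ and $\lambda_0=-2c^TRv$. Then $\|x\|^2-\|c\|^2=\lambda(\lambda-\lambda_0)$, so $\|x\|<1$ for $\lambda$ near $\lambda_0$. For such $\lambda\ne0$, division by $\lambda^2$ yields
\[
\frac{(\lambda-\lambda_0)^2}{1-\|c\|^2}+v^TMv\ge0.
\]
Letting $\lambda\to\lambda_0$ gives $v^TMv\ge0$.
\end{proof}

\subsection{Unrestricted correlation models}

Now let $\Theta$ be the set of all matrices in $\PD_m$ with unit diagonal, and let $\Sigma\in\Theta$. Varying only the $i$th row and column of $\Sigma$ gives a submodel, which is a bordered model after reordering the variables. If $\Sigma$ is optimal on $\Theta$, it is optimal on each of these submodels. Theorem \ref{thm:bordered} therefore gives $m$ linear matrix inequalities that hold on $\log\Vor_\Theta(\Sigma)$.

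\begin{example}
Consider the matrices
\[
\Sigma=\begin{pmatrix}1&1/2&1/4\\1/2&1&1/3\\1/4&1/3&1\end{pmatrix},\qquad
S=\begin{pmatrix}1211/4560&-217/3420&1/30\\-217/3420&827/2565&1/9\\1/30&1/9&1\end{pmatrix}.
\]
In \cite[Example 23]{AH}, the matrix $S\in\K_\Theta(\Sigma)$ is excluded from the cell by a numerical computation of all $15$ critical points. The first row gives an exact certificate. Here $c=(15/32,\,3/32)^T$, $1-\|c\|^2=95/128$ and $q(c)=209/512$, so $\tau=-9/20$. Hence $M_{11}=827/2565-9/20<0$, and $S\notin\log\Vor_\Theta(\Sigma)$.
\end{example}

For $m\ge3$, we have shown only that these inequalities are necessary. Alexandr and Ho\c{s}ten conjecture that the general cell for $m=3$ is not semi-algebraic \cite[Conjecture 27]{AH}, and Alexandr \cite{Ale} has since exhibited transcendental boundaries for discrete models. We do not settle the conjecture. By Theorem \ref{thm:bordered}, any proof of it must involve competitors that cannot be reached from $\Sigma$ by changing a single row and column.

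\end{document}
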